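\documentclass[a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand\e{\varepsilon}
\newcommand\N{\mathbb{N}}
\renewcommand\P{\mathbb{P}}
\newcommand\E{\mathbb{E}}
\newcommand\one{\mathbf{1}}
\newcommand\per{\operatorname{per}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{Delete-and-Repair Expanders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sequence of random directed graphs $(G_n)$ is delete-and-repair consistent if $G_n$ arises from $G_{n+1}$ by removing the last vertex and joining each of its in-neighbors to each of its out-neighbors. Xiang and McCullagh proposed this notion as a route to sparse node-exchangeable networks. Their sparse example is a union of disjoint cycles, and its generalization, the permanental graph model, is inconsistent. This note determines how well connected a sparse, exchangeable, consistent sequence can be, as measured by vertex expansion with edge directions ignored. Such a sequence can be an expander with $O(n\log n/\log\log n)$ expected edges, and no smaller order is possible. More generally, let $d=d(n)$ be nondecreasing, with $2\le d(n)=O(\log n/\log\log n)$ and $d(n^2)=O(d(n))$. The best expansion attainable with $O(nd)$ expected edges is then of order $d\log d/\log n$. The examples are sampled from two circles joined through a tower built from Ramanujan lifts. By comparison, the permanental graph model needs at least order $n\log n$ expected edges to be an expander.
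\end{abstract}

\section{Introduction}

A model for a growing network is a sequence $(P_n)$ of distributions on $n$-graphs, that is, on directed graphs with vertex set $[n]$, loops allowed. It is \emph{exchangeable} if each $P_n$ is invariant under relabelling. It is consistent if $P_n$ is the image of $P_{n+1}$ under a specified rule for removing a vertex. When the rule is passage to the induced subgraph, the expected number of non-loop edges is zero or of order $n^2$. Xiang and McCullagh \cite{xm} therefore considered the delete-and-repair rule
\begin{align}\label{dr}
(\varphi_n G)_{ij}=G_{ij}\vee\left(G_{i,n+1}\wedge G_{n+1,j}\right),\qquad i,j\in[n].
\end{align}
Throughout, \emph{consistent} refers to (\ref{dr}). By Kolmogorov's theorem, a consistent model can be realized as a random sequence $(G_n)$ with $G_n=\varphi_nG_{n+1}$.

The Ewens permutations are exchangeable and consistent, and have only $n$ edges. In search of a richer example, \cite{xm} introduces the permanental graph model (PGM), and proves that it is inconsistent for all parameter values. This leaves open whether a sparse consistent network can be much better connected than a union of cycles.

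For a set $A$ of vertices of $G$, define the \emph{reduction} $G\langle A\rangle$ to be the graph on $A$ in which $i\to j$ whenever $G$ has a directed walk of positive length from $i$ to $j$ with no interior vertex in $A$. Reductions compose, and $\varphi_nG=G\langle[n]\rangle$. In an exchangeable consistent sequence, the reduction of $G_n$ to any fixed $m$ vertices therefore has distribution $P_m$. Write $\#G$ for the number of edges, and put
\begin{align*}
p_m\doteq\P(1\to2\text{ in }G_m).
\end{align*}
The sequence $(p_m)$ is nonincreasing, and it tends to zero exactly when $\E\#G_n=o(n^2)$. A short calculation shows that sparsity then rules out short directed paths between typical vertices.

\begin{proof}[Calculation]
Suppose that $p_m\to0$, and let $r=o(n)$. Let $F_n$ be the event that $G_n$ has a directed path from $1$ to $2$ with at most $r$ interior vertices. Reduce $G_n$ to the vertices $1,2$ and $m-2$ others chosen uniformly at random. If these others miss the path, then the reduction has the edge $1\to2$. Hence
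\begin{align*}
p_m\ge\left(1-\frac{rm}{n-2}\right)\P(F_n).
\end{align*}
Letting $n\to\infty$ and then $m\to\infty$ gives $\P(F_n)\to0$.
\end{proof}

Expanders have logarithmic diameter, so a sparse exchangeable consistent sequence of symmetric graphs cannot be an expander. The calculation does not restrict the undirected graph underlying an asymmetric $G_n$, and that graph is the subject of this note. It is shown that it can be an expander with $O(n\log n/\log\log n)$ expected edges, and that this order is optimal among all exchangeable consistent sequences. For smaller mean degrees that grow regularly, including bounded ones, the optimal order of expansion is found as well.

Several ingredients come from earlier work. Consistent exchangeable permutations are described by sampling points from circles \cite{tsilevich}. Assigning an arc to each node, and joining nodes whose arcs are related in a continuous graph, is the continuous-discrete approach of Naor and Wieder \cite{nw}. Their expansion guarantee requires cells of comparable size, which independent sampling does not provide. Towers of 2-lifts were used to build expanders by Bilu and Linial \cite{bl}, and to grow them one vertex at a time in \cite{dsv}. The lifts used here are those of Marcus, Spielman and Srivastava \cite{mss}. Law and Siu \cite{ls} maintain bounded-degree random expanders as unions of Hamilton cycles, repairing each cycle separately. Their rule must remember the cycle to which each edge belongs, whereas (\ref{dr}) repairs every path of length two through the deleted vertex.

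The results are stated in Section \ref{model} and proved in Section \ref{proofs}. Logarithms are natural unless a base is shown.

\section{Two-Circle Graphs}\label{model}

\begin{definition}
For an $n$-graph $G$ and $S\subset[n]$, let $\partial S$ be the set of vertices outside $S$ that are joined to $S$ by an edge in either direction. The \emph{vertex expansion} of $G$ is
\begin{align*}
h(G)\doteq\min_{0<|S|\le n/2}\frac{|\partial S|}{|S|}.
\end{align*}
A random sequence $(G_n)$ is an \emph{expander} if $\P(h(G_n)\ge c)\to1$ for some $c>0$.
\end{definition}

Every permutation has $h=O(1/n)$. The graphs below are obtained by adding edges to a permutation with at most two cycles.

Let $U$ and $V$ be disjoint copies of $\{0,1\}^\N$. Order each lexicographically, and close the order up cyclically. Through binary expansions, $U$ and $V$ may be pictured as circles. Let $x_1,x_2,\dots$ be independent points, the circle and the digits of each being chosen by fair coin tosses. For fixed $n$, let $x_{\sigma(i)}$ be the next of $x_1,\dots,x_n$ after $x_i$ on its circle, and define the \emph{arc} of $i$ by
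\begin{align*}
I_i\doteq\begin{cases}[x_i,x_{\sigma(i)}), & x_i\in U,\\ (x_{\sigma^{-1}(i)},x_i], & x_i\in V.\end{cases}
\end{align*}
If $x_i$ is alone on its circle, then $\sigma(i)=i$ and $I_i$ is the whole circle.

\begin{definition}
Let $R\subset U\times V$ be closed. The \emph{two-circle graph} $G_n$ of $R$ has the edges $i\to\sigma(i)$, together with an edge $i\to j$ whenever $I_i\times I_j$ meets $R$.
\end{definition}

\begin{proposition}\label{cons}
For every closed $R$, the two-circle graphs are exchangeable and consistent.
\end{proposition}

Since $G_n$ contains $\sigma$, its $\alpha$-permanent is positive for $\alpha>0$. The supports of these distributions thus form delete-and-repair projective systems of the kind considered in \cite{xm}. A suitable choice of $R$ gives the first main result.

\begin{theorem}[Consistent expanders]\label{upper}
Let $d(n)$ be nondecreasing, with $2\le d(n)=O(\log n/\log\log n)$ and $d(n^2)=O(d(n))$. There are a closed set $R$ and a constant $c>0$ such that the two-circle graphs satisfy $\E\#G_n=O(nd(n))$ and, almost surely,
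\begin{align*}
h(G_n)\ge c\,\frac{d(n)\log d(n)}{\log n}\qquad\text{for all sufficiently large }n.
\end{align*}
In particular, there is an exchangeable consistent expander with $\E\#G_n=O(n\log n/\log\log n)$.
\end{theorem}

At the other end of the range, $d=2$ gives $O(n)$ expected edges and expansion at least $c/\log n$.

\subsection{Two Kinds of Refinement}\label{tower}

An \emph{interval of level $k$} consists of the points of one circle whose first $k$ digits are prescribed. The set $R$ is built from $D_k$-regular bipartite graphs $H_k$ on the $2^{k+1}$ intervals of level $k$, with all edges between $U$ and $V$. Fix a large absolute constant $k_0$, and let $H_{k_0}$ be complete bipartite, so that $D_{k_0}=2^{k_0}$. To obtain $H_{k+1}$ from $H_k$, halve every interval and apply one of two operations.
\begin{enumerate}
\item If $D_k<d(2^k)$, replace each edge by all four edges between the halves of its endpoints. Then $D_{k+1}=2D_k$.
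\item Otherwise, replace each edge by one of the two perfect matchings between the halves of its endpoints. The result is called a 2-lift, and $D_{k+1}=D_k$.
\end{enumerate}
In the second case the matchings are chosen according to the following theorem \cite[Theorem 5.3 and the proof of Theorem 5.5]{mss}. \emph{For $D\ge3$, every $D$-regular bipartite graph has a 2-lift whose adjacency operator has norm at most $2\sqrt{D-1}$ on the functions that sum to zero over the two copies of each vertex.} Finally, put
\begin{align*}
R\doteq\{(u,v)\in U\times V:\text{ the level-$k$ intervals of $u$ and $v$ are adjacent in $H_k$ for all $k\ge k_0$}\}.
\end{align*}

If the sample points were evenly spaced, then $G_n$ would resemble $H_k$ with $2^{k+1}\approx n$. The work in proving Theorem \ref{upper} lies in handling the unusually crowded and unusually empty stretches of a random sample.

\subsection{A Negative Result}

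The loss caused by uneven sampling cannot be avoided by any other construction. The next theorem assumes no structure beyond exchangeability and consistency.

\begin{theorem}\label{lower}
Let $(G_n)$ be exchangeable and consistent.
\begin{enumerate}
\item[(a)] Suppose that $\E\#G_n=O(nd(n))$, where $d(n)$ is nondecreasing and $2\le d(n)=O(\log n/\log\log n)$. For every $\e>0$ there is a constant $C$ such that, for all sufficiently large $n$,
\begin{align*}
\P\left(h(G_n)>C\,\frac{d(n)\log d(n)}{\log n}\right)\le\e.
\end{align*}
\item[(b)] If $\liminf_n\P(h(G_n)\ge c)>0$ for some $c>0$, then
\begin{align*}
\liminf_{n\to\infty}\frac{\E\#G_n}{n\log n/\log\log n}>0.
\end{align*}
\end{enumerate}
\end{theorem}

The constants may depend on the distribution of the sequence. An outline of the argument follows, and the details are in Section \ref{proofs}.

\begin{proof}[Proof sketch]
Regard $G_n$ as the reduction of a much larger graph $G_N$ to a random sample. Unless $G_N$ has only loops, sparsity forces it to contain a directed path of length proportional to $N$. Reveal first $m\asymp nd/\log n$ of the sample points. They cut the path into gaps. A typical gap can reach, or be reached from, only $O(d)$ revealed points and a fraction $O(d/m)$ of the other vertices, without passing through a revealed point.

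Now reveal the remaining points. With probability at least $n^{-1/10}$, some $L\asymp\log n/\log d$ of them land in the gap and none lands elsewhere in its range. These $L$ vertices have $O(d)$ outside neighbors altogether. Different gaps can have overlapping ranges, so the vertices lying in many ranges are set aside, and their contribution to the boundary is spread over many gaps.
\end{proof}

The critical degree $\log n/\log\log n$ is thus the familiar maximum load when $n$ balls are thrown into $n$ bins \cite{gonnet}. It is smaller than the degree needed by the PGM, which is defined in \cite{xm} by
\begin{align*}
P_n(G)\propto\beta^{\#G}\per_\alpha(G),\qquad \per_\alpha(G)=\sum_{\sigma\subset G}\alpha^{\#\sigma},
\end{align*}
where the sum is over permutations contained in $G$, and $\#\sigma$ counts cycles.

\begin{proposition}\label{pgm}
Let $G_n$ follow the PGM with arbitrary parameters $\alpha_n,\beta_n>0$. If $\E\#G_n\le nd(n)$ and $d(n)=o(\log n)$, then $\P(h(G_n)\le40\,d(n)/\log n)\to1$. The same holds along subsequences.
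\end{proposition}

A PGM expander therefore needs at least order $n\log n$ expected edges. When $d\to\infty$, the consistent graphs of Theorem \ref{upper} expand better than any PGM with $O(nd)$ expected edges, by a factor of order at least $\log d$.

\section{Conclusion}

Exchangeability and delete-and-repair consistency are compatible with constant vertex expansion of the underlying undirected graph, and the least expected number of edges for which this happens has order $n\log n/\log\log n$. Below that level, and for regularly growing $d$, mean degree $O(d)$ permits expansion of order $d\log d/\log n$ and no more.

The constants in the construction are large, and no closed form for its probabilities has been given. Is there a consistent expander of the optimal order whose likelihood is as explicit as that of the PGM? Does the conclusion of Theorem \ref{upper} survive when the 2-lifts are chosen uniformly at random? A positive answer to the second question would give a model that is simple to simulate.

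\section{Proofs}\label{proofs}

\begin{proof}[Proof of Proposition \ref{cons}]
Exchangeability holds because the points are independent and identically distributed. Consider the deletion of $z=n+1$ from $G_{n+1}$, and let $\sigma$ and the arcs refer to $G_{n+1}$.

Suppose that $x_z\in U$. The only in-neighbor of $z$ is $i=\sigma^{-1}(z)$. If $i=z$, then nothing is repaired and no other arc changes. Otherwise, (\ref{dr}) joins $i$ to $\sigma(z)$ and to every $j$ for which $I_z\times I_j$ meets $R$. Removing the point $x_z$ has the same effect, since it makes $\sigma(z)$ the successor of $i$ and replaces $I_i$ by $I_i\cup I_z$.

If $x_z\in V$, the only out-neighbor of $z$ is $\sigma(z)$, and the same argument applies with the edges reversed.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Take $R$ from Section \ref{tower}, and call two points \emph{related} if, in one order or the other, they form a pair in $R$.

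\medskip\noindent\emph{Step 1: properties of the tower.}
By construction, $D_k\le\max\{2^{k_0},2d(2^k)\}$. For large $k$ we also have $D_k\ge d(2^{\lfloor k/2\rfloor})$. Otherwise the degree would double at each step from level $\lfloor k/2\rfloor$ to level $k$, contradicting the upper bound. The assumption $d(n^2)=O(d(n))$ now gives
\begin{align}\label{degrees}
D_k\asymp d(2^k).
\end{align}

Induction over the two refinements gives two facts.
\begin{enumerate}
\item[(T1)] If a level-$k$ interval $b$ lies in a level-$l$ interval $b'$, where $k_0\le l\le k$, then the $H_k$-neighbors of $b$ are divided equally among the $H_l$-neighbors of $b'$.
\item[(T2)] If $x$ lies in a level-$k$ interval $b$, then every $H_k$-neighbor of $b$ contains a point related to $x$.
\end{enumerate}
For (T2), use (T1) to choose the further digits of the related point one at a time.

Let $M_k$ be the adjacency matrix of $H_k$ divided by $D_k$. It acts on functions of the level-$k$ intervals, with the inner product given by counting measure. Let $\Pi_l$ be the orthogonal projection that averages over each level-$l$ interval. By (T1), $M_k$ acts as $M_l$ on the range of $\Pi_l$. Being symmetric, it commutes with $\Pi_l$. On the range of $\Pi_{l+1}-\Pi_l$, it vanishes if the refinement of $H_l$ was of the first kind, and has norm at most $2/\sqrt{D_l}$ otherwise. Hence
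\begin{align}\label{high}
\|M_k(I-\Pi_l)\|\le\frac{2}{\sqrt{D_l}},\qquad k_0\le l\le k.
\end{align}
The only positive eigenvalue of $M_{k_0}$ is $1$, with constant eigenvector. Thus, for every $f$,
\begin{align}\label{gap}
\langle M_kf,f\rangle\le\frac{\langle f,\one\rangle^2}{2^{k+1}}+\frac{2}{\sqrt{D_{k_0}}}\|f\|^2.
\end{align}

To count edges, take $k$ with $n\le2^k<2n$. A level-$k$ interval $b$ holding $N_b$ sample points meets at most $N_b+1$ arcs, and $\E(N_b+1)(N_{b'}+1)\le4$ for $b\ne b'$. Summing over the $2^kD_k$ edges of $H_k$ gives
\begin{align*}
\E\#G_n\le n+4\cdot2^kD_k=O(nd(n)).
\end{align*}

\medskip\noindent\emph{Step 2: three scales.}
From now on $n$ is large. Put $k_1=\lfloor\frac12\log_2n\rfloor$ and $D=D_{\lfloor k_1/2\rfloor}$. Define $k_2$ and $k_3$ by
\begin{align*}
\tau\doteq\frac{n}{2^{k_2+1}}\in[D^{1/8},2D^{1/8}),\qquad
\lambda\doteq\frac{n}{2^{k_3+1}}\in\left[\frac1{200},\frac1{100}\right).
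\end{align*}
The intervals of levels $k_1<k_2<k_3$ are called \emph{blocks}, \emph{cells} and \emph{slots}, respectively. A cell holds $\tau$ sample points on average, and a slot holds $\lambda$. By (\ref{degrees}),
\begin{align*}
D\asymp d(n),\qquad 2^{k_0}\le D\le\log n,\qquad D_{k_3}\le D^2.
\end{align*}
For the last inequality, note that either $(D_k)$ is eventually constant, or $D\to\infty$ and $D_{k_3}=O(D)$. Finitely many inequalities below require $D$ or $D_{k_0}$ to exceed an absolute constant, and $k_0$ is chosen so that they all hold.

Let $X,Y$ be sets of level-$k$ intervals, with $k\in\{k_1,k_2\}$ and $|X|,|Y|\le n^{1/8}$. Each interval of level $l=\lfloor k_1/2\rfloor$ contains at least $n^{1/5}$ intervals of level $k$, so
\begin{align*}
\|\Pi_l\one_X\|\,\|\Pi_l\one_Y\|\le n^{-1/5}|X||Y|\le\sqrt{|X||Y|/D}.
\end{align*}
Together with (\ref{high}), this gives
\begin{align}\label{mix}
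\langle M_k\one_X,\one_Y\rangle\le3\sqrt{|X||Y|/D}.
\end{align}

We say that vertex $i$ lies in an interval if $x_i$ does, and that an interval is \emph{empty} if no vertex lies in it. The \emph{owner} of a point is the vertex whose arc contains it. If $y$ is related to $x_i$, then the owner of $y$ is adjacent to $i$ in $G_n$. For an interval $b$, let $b^*$ be the preceding interval of the same level if $b\subset U$, and the following one if $b\subset V$. The owner of a point of $b$ lies in $b$ or in the first nonempty interval among $b^*,b^{**},\dots$.

Call a slot $s$ \emph{marked} if it is empty, while $s^*$ is nonempty and in the same block. All points of a marked slot have the same owner, which lies in $s^*$. Distinct marked slots therefore have distinct owners. Let $r\ge\sqrt n$ be the number of slots in a block. With probability $1-O(n^{-2})$,
\begin{align}\label{blocks}
\text{every block has at most $1.01\lambda r$ vertices and at least $0.98\lambda r$ marked slots.}
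\end{align}
To see this, first take a Poisson number of points with mean $n$. Every slot of a block but one is marked with probability $e^{-\lambda}(1-e^{-\lambda})\ge0.985\lambda$. The marks in even positions are independent, as are those in odd positions. Chernoff bounds show that (\ref{blocks}) fails with probability $e^{-\Omega(\sqrt n)}$. Conditioning on exactly $n$ points multiplies this bound by $O(\sqrt n)$. Note that under (\ref{blocks}) no block is empty.

\medskip\noindent\emph{Step 3: bad cells form small clusters.}
A cell is \emph{crowded} if it holds more than $\tau^2$ vertices, and \emph{irregular} if it is empty or crowded. For a set $B$ of cells, let $B^+$ consist of its cells and their immediate neighbors on the circles. Put $\eta=10^{-4}$. Start with $B$ equal to the set of irregular cells. As long as some cell outside $B$ has at least a fraction $\eta$ of its $H_{k_2}$-neighbors in $B^+$, add one such cell to $B$. (Iterative enlargement of an exceptional set is a standard device; see \cite{ak}.) The cells of the final set $B$, and the vertices in them, are \emph{bad}. All others are \emph{good}.

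Let $\Gamma$ be $H_{k_2}$ with additional edges between consecutive cells of each circle. Two cells are \emph{close} if their distance in $\Gamma$ is at most $4$. Each cell is close to at most $(D^2+3)^4\le D^9$ others. A \emph{cluster} is a connected component of $B$ under closeness. We claim that, with probability $1-O(n^{-2})$,
\begin{align}\label{clusters}
\text{every cluster has at most $\log n$ cells and at most $L\doteq\frac{50\log n}{\log D}$ vertices.}
\end{align}

If a set $K$ of cells has $a$ empty cells, and $t$ vertices in its crowded cells, define its \emph{cost} to be
\begin{align*}
\gamma=a\tau+t\log(\tau/e).
\end{align*}
If at least half the cells of $K$ are irregular, then $\gamma\ge\tau|K|/2$. Fix disjoint sets of $a$ and $b$ cells, and an integer $t\ge b\tau^2$. By the exponential Markov inequality, the probability that the former cells are empty and the latter hold $t$ vertices is at most
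\begin{align*}
\tau^{-t}\left(1-\frac{a\tau}n+\frac{(\tau-1)b\tau}n\right)^n\le\tau^{-t}e^{-a\tau+b\tau^2}\le e^{-\gamma}.
\end{align*}
If $\gamma\ge6\log n$ and $\gamma\ge\tau s/2$, then
\begin{align*}
e^{-\gamma}=e^{-\gamma/2}e^{-\gamma/4}e^{-\gamma/4}\le n^{-3}e^{-\tau s/8}(e/\tau)^{t/4}.
\end{align*}
In a graph of maximum degree $\Delta$, at most $(e\Delta)^s$ connected sets of size $s$ contain a given vertex. There are at most $n$ cells, and each cell of a set is empty, crowded, or neither. So the probability that some connected set with at least half its cells irregular has cost at least $6\log n$ is bounded by
\begin{align*}
\sum_{s\ge1}n(3eD^9)^s\,n^{-3}e^{-\tau s/8}\sum_{t\ge0}(e/\tau)^{t/4}\le2n^{-2}.
\end{align*}
Assume that there is no such set. Every connected set $K$ with at least half its cells irregular then satisfies
\begin{align}\label{cheap}
|K|\le\frac{12\log n}{\tau}\le\log n,\qquad t\le\frac{6\log n}{\log(\tau/e)}.
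\end{align}

We show by induction that, at every stage in the construction of $B$, at least half the cells of each cluster are irregular. Initially all of them are. Adding a cell merges it with at most $D^9$ clusters, so by (\ref{cheap}) the new cluster $K$ has
\begin{align*}
|K^+|\le3|K|\le3(1+D^9\log n)\le n^{1/8}.
\end{align*}
Let $K_0$ be the set of added cells in $K$. Each has at least a fraction $\eta$ of its neighbors in $K^+$, because the cells of $B$ responsible for its addition are within distance $2$ of it. By (\ref{mix}),
\begin{align*}
\eta|K_0|\le3\sqrt{3|K_0||K|/D},\qquad\text{so}\qquad|K_0|\le\frac{27|K|}{\eta^2D}\le\frac{|K|}2.
\end{align*}
This completes the induction. An added cell holds at most $\tau^2$ vertices, so (\ref{cheap}) bounds the number of vertices in a cluster by
\begin{align*}
\frac{6\log n}{\log(\tau/e)}+\frac{324\,\tau\log n}{\eta^2D}\le\frac{50\log n}{\log D}.
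\end{align*}
This proves (\ref{clusters}).

\medskip\noindent\emph{Step 4: good vertices.}
Assume (\ref{blocks}) and (\ref{clusters}). Fix $S\subset[n]$ with $0<|S|\le n/2$. Let $A$ be the set of good vertices of $S$, and let $Z$ be the set of good vertices in $\partial A$. Then $Z\subset\partial S$. We claim that
\begin{align}\label{good}
|A|\le4|Z|\le4|\partial S|.
\end{align}
Suppose instead that $|Z|<|A|/4$. Write $M=M_{k_3}$ and $\Pi=\Pi_{k_1}$. For a slot $s$, let $f(s)$ and $g(s)$ count the vertices of $A$ and of $Z$ in $s$. Let $Y$ be the set of slots that lie in cells outside $B^+$ and contain a point owned by a vertex of $A\cup Z$.

If a cell $b$ is outside $B^+$, then $b$ and $b^*$ are good, hence nonempty. Every point of $b$ is therefore owned by a good vertex in $b\cup b^*$. Since a cell has $\tau/\lambda$ slots, it follows that
\begin{align*}
|Y|\le\frac{2\tau}{\lambda}|A\cup Z|\le500\,\tau|A|.
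\end{align*}
Let $i\in A$. By (T1) and the stopping rule for $B$, at least a fraction $1-\eta$ of the neighbors of its slot lie in cells outside $B^+$. By (T2), each such slot contains a point related to $x_i$. The owner of that point is good and adjacent to $i$, so it belongs to $A\cup Z$. Consequently,
\begin{align*}
\langle Mf,\one_Y\rangle\ge(1-\eta)|A|.
\end{align*}
Good cells are not crowded, so $\|f\|^2\le\tau^2|A|$. By (\ref{high}),
\begin{align*}
|\langle M(I-\Pi)f,\one_Y\rangle|\le2\sqrt{500\,\tau^3/D}\;|A|\le\eta|A|.
\end{align*}
The function $F=M\Pi f$ is nonnegative, is constant on blocks, and has sum $|A|$. The last two displays give
\begin{align*}
\langle F,\one-\Pi\one_Y\rangle\le2\eta|A|.
\end{align*}
A marked slot whose owner is outside $A\cup Z$ is not in $Y$. Hence (\ref{blocks}) gives the pointwise bound $\one-\Pi\one_Y\ge0.98\lambda-\Pi f-\Pi g$, and so
\begin{align}\label{big}
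\langle F,\Pi f\rangle+\langle F,\Pi g\rangle\ge(0.98\lambda-2\eta)|A|\ge0.94\lambda|A|.
\end{align}
On the other hand, (\ref{blocks}) gives $\Pi f\le1.01\lambda$ and hence $F\le1.01\lambda$. Using (\ref{gap}) and $|A|\le n/2$, we obtain
\begin{align*}
\langle F,\Pi f\rangle&\le\frac{\lambda|A|^2}{n}+\frac{2.02\,\lambda|A|}{\sqrt{D_{k_0}}}\le0.6\lambda|A|,\\
\langle F,\Pi g\rangle&\le1.01\lambda|Z|\le0.26\lambda|A|.
\end{align*}
These bounds contradict (\ref{big}), which proves (\ref{good}).

\medskip\noindent\emph{Step 5: bad vertices.}
Let $K$ be a cluster for which the set $S_K$ of vertices of $S$ lying in $K$ is nonempty. Let $X$ be the set of blocks containing a vertex of $S_K$, and let $X'$ be its neighborhood in $H_{k_1}$. Both have size at most $D^2\log n\le n^{1/8}$. Since $\langle M_{k_1}\one_X,\one_{X'}\rangle=|X|$, inequality (\ref{mix}) gives $|X'|\ge D|X|/9$.

Discard from $X'$ the at most $2|X|$ blocks $b$ with $b\in X$ or $b^*\in X$. In each remaining block $b$, use (T2) to choose a point $y$ related to some $x_i$ with $i\in S_K$. Its owner is adjacent to $i$. As no block is empty, the owner lies in $b\cup b^*$. It is therefore outside $S_K$, and arises from at most two blocks. The number of distinct owners obtained is at least
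\begin{align*}
\frac12\left(\frac D9-2\right)|X|\ge\frac D{20}.
\end{align*}

Each of these owners lies in a cell within $\Gamma$-distance $2$ of $K$. Indeed, the cell $q$ containing $y$ is adjacent to a cell of $K$ in $H_{k_2}$, which settles the case of an owner in $q\cup q^*$. In the remaining case, the cells $q^*,q^{**},\dots$ that come before the owner's cell are empty. They are bad, and the first is close to $K$, so they all belong to $K$. The owner's cell is next to the last of them.

It follows that each owner is good or lies in $K$. Being outside $S_K$ and adjacent to $S$, it belongs to $A\cup\partial S$. Distinct clusters are at distance greater than $4$, so they yield disjoint sets of owners. By (\ref{clusters}), the set $S$ meets at least $|S\setminus A|/L$ clusters. Thus
\begin{align*}
\frac D{20}\cdot\frac{|S\setminus A|}L\le|A|+|\partial S|\le5|\partial S|.
\end{align*}
Combining this with (\ref{good}), we find that with probability $1-O(n^{-2})$,
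\begin{align*}
h(G_n)\ge\left(4+\frac{5000\log n}{D\log D}\right)^{-1}.
\end{align*}
Since $D\log D\asymp d(n)\log d(n)=O(\log n)$, the Borel--Cantelli lemma finishes the proof.
\end{proof}

The proof of Theorem \ref{lower} rests on two lemmas. In both, $(G_n)$ is exchangeable and consistent, and $p_m\to0$.

\begin{lemma}\label{path}
For every $\e>0$ there is $\rho>0$ such that, for all sufficiently large $N$, with probability at least $1-\e$ the graph $G_N$ either has no edges other than loops, or contains a directed path with at least $\rho N$ distinct vertices.
\end{lemma}

\begin{proof}
Fix $t$ and distinct $i,j\le t$. For $z>t$, let $\chi_z$ indicate that $i\to j$ is an edge of $G_t$ but not of $G_z\langle[t]\cup\{z\}\rangle$. For $N\ge z$ the latter graph equals $G_N\langle[t]\cup\{z\}\rangle$, so the sequence $(\chi_z)_{z>t}$ is exchangeable. By de Finetti's theorem, it almost surely vanishes identically or has positive limiting frequency. This holds simultaneously for all $i,j,t$. Since $p_m\to0$, almost surely every non-loop edge is absent from $G_m$ for all large $m$.

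Suppose that some graph of the sequence has an edge $i\to j$ with $i\ne j$, and let $G_t$ be the last graph containing it. Then $\chi_{t+1}=1$, so $(\chi_z)$ has positive frequency. For $N>t$, the graph $G_N$ contains a path from $i$ to $j$ with no interior vertex in $[t]$. This path must visit every $z\le N$ with $\chi_z=1$.

Almost surely, then, either no $G_N$ has a non-loop edge, or the length of the longest path in $G_N$, divided by $N$, has positive lower limit. The lemma follows.
\end{proof}

\begin{lemma}\label{scales}
For every $\e\in(0,1)$ there are $a\in(0,1)$ and $C$ such that the following holds for all sufficiently large $n$. If $2\le d\le\frac a4\log n$, and $m=\lceil nd/(a\log n)\rceil$ satisfies $p_m\le d/m$, then
\begin{align*}
\P\left(h(G_n)>C\,\frac{d\log d}{\log n}\right)\le3\e.
\end{align*}
\end{lemma}

\begin{proof}
Take $\rho$ from Lemma \ref{path}, and put
\begin{align*}
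\kappa=\frac{192}{\rho\e},\qquad a=\frac1{10(3+2\kappa)},\qquad L=\left\lfloor\frac{a\log n}{\log d}\right\rfloor,\qquad N=n^3.
\end{align*}
All estimates below are uniform in $d$. Note that $n/\log n\le m\le n/3$ and $L\to\infty$. We shall use the following case of the Efron--Stein inequality. If a function of $r$ independent variables changes by at most $b$ when one variable is changed, then its variance is at most $rb^2/2$.

Draw $\xi_1,\dots,\xi_n$ independently and uniformly from $[N]$, independently of $G_N$. They are distinct with probability $1-o(1)$. Given that they are, the reduction of $G_N$ to these vertices, with $\xi_i$ relabelled $i$, has distribution $P_n$. It suffices to bound the expansion of this sampled graph. If $G_N$ has only loops, the expansion is zero.

\medskip\noindent\emph{The first $m$ points.}
Condition on $\xi_1,\dots,\xi_m$ being distinct, and let $A$ be the set they form. For $u\in A$, let $W(u)$ be the set of vertices $y\ne u$ such that $G_N$ has a directed walk from $u$ to $y$, or from $y$ to $u$, with no interior vertex in $A$. Give a set $W\subset[N]$ the weight
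\begin{align*}
\omega(W)\doteq|W\cap A|+\frac mN|W\setminus A|.
\end{align*}
Given $A$, a vertex of $A$ belongs to $W(u)$ with probability at most $2p_m$, and any other vertex does so with probability at most $2p_{m+1}\le2p_m$. So $\omega(W(u))$ has expectation at most $4d$. With probability at least $1-\e$,
\begin{align}\label{weight}
\sum_{u\in A}\omega(W(u))\le\frac{4dm}\e.
\end{align}

Suppose that $G_N$ has a path with at least $\rho N$ vertices, and fix one as a function of $G_N$ alone. Along it, mark off $\lfloor\rho m/3\rfloor$ disjoint triples of consecutive segments, each segment having $\lfloor N/m\rfloor$ vertices. The probability that $A$ meets both outer segments of a triple and misses the middle one tends to $e^{-1}(1-e^{-1})^2>1/7$. Before conditioning on distinctness, the number of such triples has variance $O(m)$. With probability $1-o(1)$ there are therefore at least $\rho m/24$ of them.

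For the middle segment $J$ of such a triple, let $u_J$ and $v_J$ be the nearest vertices of $A$ before and after $J$ on the path. Put $W_J=W(u_J)\cup W(v_J)$, a set which contains $J$, $u_J$ and $v_J$. Then
\begin{align}\label{range}
\text{if $\xi_i\in J$ and $i'$ is adjacent to $i$ in the sampled graph, then $\xi_{i'}\in W_J$.}
\end{align}
Indeed, a walk leaving $\xi_i$ can be preceded by the part of the path from $u_J$ to $\xi_i$, and a walk entering $\xi_i$ can be continued along the path to $v_J$.

The vertices $u_J,v_J$ are all distinct. By (\ref{weight}), at most $\rho m/48$ of the sets $W_J$ have weight exceeding $\kappa d$. There is thus a family $\mathcal J$ of middle segments with
\begin{align*}
\frac{\rho m}{48}\le|\mathcal J|\le m,\qquad\omega(W_J)\le\kappa d\quad\text{for all }J\in\mathcal J.
\end{align*}

\medskip\noindent\emph{The remaining points.}
Condition on $G_N$ and the first $m$ points. A \emph{hub} is a vertex outside $A$ that lies in more than $n^{1/4}$ of the sets $W_J$, $J\in\mathcal J$. Since $|W_J\setminus A|\le\kappa dN/m$, there are at most $\kappa dNn^{-1/4}$ hubs. By Markov's inequality, with probability $1-o(1)$ at most $n^{4/5}$ of the points $\xi_{m+1},\dots,\xi_n$ are hubs.

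Let $W_J'$ be $W_J$ with $A$, $J$ and the hubs removed. Call $J\in\mathcal J$ \emph{successful} if exactly $L$ of the remaining points fall in $J$ and none falls in $W_J'$. For large $n$,
\begin{align*}
\frac{|J\cup W_J'|}N\le\frac{\kappa d}m\le\frac12,\qquad
\frac{(n-m)|J|}{NL}\ge\frac{a\log n}{2dL}\ge\frac{\log d}{2d}\ge d^{-3}.
\end{align*}
The probability that $J$ is successful is therefore
\begin{align*}
\binom{n-m}L\left(\frac{|J|}N\right)^L\left(1-\frac{|J\cup W_J'|}N\right)^{n-m-L}
\ge d^{-3L}e^{-2\kappa dn/m}\ge n^{-(3+2\kappa)a}=n^{-1/10}.
\end{align*}
So the number of successful segments has mean at least $n^{0.85}$. Moving one point changes this number by at most $2n^{1/4}+2$, and its variance is $O(n^{3/2})$. By Chebyshev's inequality, with probability $1-o(1)$ there are at least $t=\lceil n^{4/5}\rceil$ successful segments.

Choose $t$ of them, and let $S$ consist of the $tL\le n/2$ indices whose points they contain. By (\ref{range}), the point of each vertex in $\partial S$ is a hub or lies in $W_J\cap A$ for a chosen $J$. Hence
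\begin{align*}
\frac{|\partial S|}{|S|}\le\frac{n^{4/5}+t\kappa d}{tL}\le\frac{1+\kappa d}L\le C\,\frac{d\log d}{\log n}.
\end{align*}
The exceptional events, including that of Lemma \ref{path}, have total probability at most $2\e+o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
For (a), choose $C_0\ge1$ with $\E\#G_n\le C_0nd(n)$ for all $n$. For $2\le m\le n$,
\begin{align*}
p_m\le\frac{C_0d(m)}{m-1}\le\frac{2C_0d(n)}m.
\end{align*}
In particular $p_m\to0$. Apply Lemma \ref{scales} with $\e/3$ in place of $\e$ and with $d=2C_0d(n)$, which is $o(\log n)$.

For (b), suppose that $\E\#G_r=o(r\log r/\log\log r)$ as $r\to\infty$ along some subsequence. Since $(p_m)$ is nonincreasing, $p_m\to0$. Fix $\e\in(0,1)$ and take $a$ from Lemma \ref{scales}. For $r$ in the subsequence, put
\begin{align*}
d=\max\{2,4rp_r\},\qquad n=\left\lceil\frac{2ar\log r}d\right\rceil.
\end{align*}
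Then $\log n\sim\log r$ and $d=o(\log n/\log\log n)$. The integer $m$ of Lemma \ref{scales} is asymptotic to $2r$. Eventually $r\le m\le4r$, and so
\begin{align*}
p_m\le p_r\le\frac d{4r}\le\frac dm.
\end{align*}
Since $d\log d/\log n\to0$, the lemma shows that $\liminf_n\P(h(G_n)\ge c)\le3\e$ for every $c>0$. As $\e$ is arbitrary, this contradicts the hypothesis.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pgm}]
Put $p=\beta_n/(1+\beta_n)$. Draw a permutation $\sigma$ with probability proportional to $\alpha_n^{\#\sigma}$. Independently select each of the $n^2$ ordered pairs with probability $p$, and take the union of the selected pairs with $\sigma$. The probability of obtaining $G$ is proportional to
\begin{align*}
\sum_{\sigma\subset G}\alpha_n^{\#\sigma}\,p^{\#G-n}(1-p)^{n^2-\#G}\propto\beta_n^{\#G}\per_{\alpha_n}(G),
\end{align*}
so this is the PGM. Write $d=d(n)$. Since $n^2p\le\E\#G_n$, we have $p\le d/n$.

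Put $L=\lfloor\log n/(8d)\rfloor$, which tends to infinity. List the cycles of $\sigma$ one after another, each in cyclic order, and cut $\lfloor n/L\rfloor$ disjoint runs of length $L$ from the list. A run consists of whole cycles and at most two pieces of cycles, so it has at most four outside neighbors in $\sigma$.

Given $\sigma$, the probability that no selected pair touches a given run is at least
\begin{align*}
(1-p)^{2nL}\ge e^{-4dL}\ge n^{-1/2}.
\end{align*}
For two distinct runs, the joint probability is the product of the individual probabilities multiplied by $(1-p)^{-2L^2}=1+o(1)$. By Chebyshev's inequality, some run is untouched with probability tending to one. On that event, $h(G_n)\le4/L\le40d/\log n$ for large $n$. Each $n$ has been treated separately, so the argument also applies along subsequences.
\end{proof}

\end{document}
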